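# Spliced Loop Estimator for Discounted Values of States That Are Never Visited

Claude

*Autonomous unpublished manuscript*

## Abstract

The loop estimator of Dai and Walter estimates the discounted value of a state by cutting a single sample path at its returns to that state. In a large or continuous state space the state never returns, and only coarse features of it do. We give an estimator that needs only the features to recur. It splices segments of lengths $1,2,4,\dots$ at times when their features agree. The approximation error of the features is paid once per splice, hence logarithmically many times in the horizon. The variance is governed by the probability that two runs of the process cross.

As a consequence, we determine the minimax rate for estimating the value at one point of an unknown $d$-dimensional diffusion from one path of duration $T$. The value function is $\alpha$-Hölder, and the dynamics need only obey Gaussian bounds. The rate is $T^{-1/2}$ if and only if $d<2+2\min(\alpha,1)$. Otherwise it is, up to logarithms, $T^{-\alpha/(d-2)}$ for $\alpha\le1$ and $T^{-\alpha/(2\alpha+d-4)}$ for $\alpha\ge1$. In particular, a Lipschitz value function in three dimensions can be estimated at the parametric rate at a point that the path never visits.

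## 1 Introduction

Evaluating a policy from one stream of experience means estimating the values of a Markov reward process (MRP) from a single sample path. Dai and Walter (2021) showed that the value of a state $s$ can be estimated at rate $\sqrt{\tau_s/T}$, where $\tau_s$ is the maximal expected hitting time of $s$. They noted that large state spaces call for recurrence of features in place of recurrence of states, and left this open. We ask how much accuracy is lost when repetition is only approximate.

There are two standard ways to use features, and each has a cost. Consider a diffusion in dimension $d\ge3$ with a Lipschitz value function, and let the feature of a state be the grid cube of side $h$ containing it.

The first way averages the returns that follow visits to the cube of $s$. The path provides about $Th^{d-2}$ separate visits, so the error bound is $h+(Th^{d-2})^{-1/2}$. This is at best $T^{-1/d}$.

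The second way treats cubes as states and solves the one-step Bellman equation. This pools data from the whole space, but its guarantee multiplies the approximation error $h$ by the horizon. The horizon here is about $h^{-2}$ steps, so the guarantee is vacuous.

We show that both costs can be avoided by bootstrapping once at each time scale. Few segments of the path start near $s$, so we use them only briefly, before they accumulate much noise. Their endpoints are spread over a larger region, where more segments start, and those can be used for longer. Doubling the length at each stage reaches the horizon after logarithmically many splices.

We first derive a Bellman identity for spliced paths (Theorem 4.1) and define the estimator (Algorithm 1). We then bound the probability that two spliced paths use the same data (Lemma 4.3), which gives the rate of convergence (Theorem 4.4). Section 5 applies the result to diffusions.

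There are two main contributions:

- We give an error bound for every MRP with finitely many recurrent features. It needs no stationarity, mixing or reversibility, and the features need not be Markov.
- We find the minimax rate of pointwise value estimation for diffusions, in every dimension and for every Hölder exponent, together with the exact boundary of the parametric regime (Theorem 5.1).

Upper bounds are proved in Appendix A and lower bounds in Appendix B.

## 2 Related works

State aggregation has a classical guarantee of order $\varepsilon/(1-\gamma)$, where $\varepsilon$ is the variation of the value within a cell (Gordon 1995; Tsitsiklis and Van Roy 1996). Longer backups reduce this bias and increase the variance. Kearns and Singh (2000) analyzed the bias and variance of such backups and proposed shortening them from one iteration to the next. Our recursion is a schedule of that kind. Duan and Wainwright (2022) study multi-step kernel methods on a single path, with $L^2$ bounds that depend on mixing and misspecification.

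Fonteneau et al. (2010) build artificial trajectories by joining observed transitions with nearby endpoints, one transition at a time. Using more runs at later stages is the idea of splitting in simulation (Kahn and Harris 1951). Cheikhi and Russo (2023) explain the asymptotic advantage of tabular TD by the pooling and crossing of trajectories. Our bound gives a finite-sample form of this advantage when no state repeats.

For continuous states and a fixed time step, Shah and Xie (2018) analyze nearest-neighbor methods through covering times and prove a lower bound of order $T^{-1/(d+2)}$. Diffusions escape that bound because little noise accumulates in a short time. Mou (2025) exploits ellipticity to bound the Sobolev error of least-squares TD in a given basis. Belomestny (2026) studies the optimal value at one state when a simulator is available.

In the statistics of diffusions, invariant densities are known to be estimable faster than from independent samples (Dalalyan and Reiß 2007). Nickl and Ray (2020) obtain parametric rates for functionals of a smooth drift when $d\le3$ and the diffusion matrix is known. If the dynamics were known to be Brownian, our exponent $\alpha/(2\alpha+d-4)$ would be that of a linear functional in white noise. What is new is that it can be attained with unknown dynamics whose coefficients may be merely measurable.

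## 3 Preliminaries

### 3.1 Markov reward processes and features

Let $\mathcal S$ be a standard Borel space and $\mathcal F_t=\sigma(X_0,R_0,\dots,R_{t-1},X_t)$. In an MRP, the law of $(R_t,X_{t+1})$ given $\mathcal F_t$ depends only on $X_t$. We write $\mathbb E_x$ and $\mathbb P_x$ for a start at $x$, and assume $\sup_x\mathbb E_xR_0^2<\infty$.

A *feature map* is a measurable surjection $\phi:\mathcal S\to\{1,\dots,N\}$. For a feature $c$, let
$$H_c=\inf\{t\ge0:\phi(X_t)=c\},\qquad H_c^+=\inf\{t\ge1:\phi(X_t)=c\}.$$

**Definition 3.1 (Feature hitting time).** $\tau=\max_c\sup_x\mathbb E_xH_c^+$.

### 3.2 Discounted total rewards

For $\gamma\in[0,1)$, the value function $v(x)=\mathbb E_x\sum_{t\ge0}\gamma^tR_t$ is bounded. By the Bellman equation, the residuals $\delta_t=R_t+\gamma v(X_{t+1})-v(X_t)$ satisfy $\mathbb E[\delta_t\mid\mathcal F_t]=0$. For the segment of length $m$ starting at time $t$, put
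$$G_m(t)=\sum_{j<m}\gamma^jR_{t+j},\qquad M_m(t)=\sum_{j<m}\gamma^j\delta_{t+j}.$$
Telescoping gives
$$G_m(t)=M_m(t)+v(X_t)-\gamma^mv(X_{t+m}).\tag{1}$$

**Definition 3.2 (Segment variance).**
$$\sigma^2(m)=\sup_x\mathbb E_xM_m(0)^2=\sup_x\mathbb E_x\sum_{j<m}\gamma^{2j}\delta_j^2 .$$

The Markov property implies $\sigma^2(m+m')\le\sigma^2(m)+\gamma^{2m}\sigma^2(m')$.

### 3.3 Problem statement

We observe the features and rewards along one path with an arbitrary start. Given $\gamma$ and $\phi(s)$, we want to estimate $v(s)$.

**Assumption 3.1 (Features recur).** $\tau<\infty$.

The state $s$ itself need not be reachable. The quality of the features is measured by
$$\varepsilon=\sup\{|v(x)-v(y)|:\phi(x)=\phi(y)\}.$$
States that share a feature may have entirely different transition laws.

### 3.4 Loops and crossings

A *loop* of a feature is a segment between two consecutive appearances of it. These loops are in general neither independent nor identically distributed. In place of independence, we use a bound on how often different runs meet.

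**Definition 3.3 (Crossing probability).** Let
$$\chi_m(c,c')=\max\Big\{\sup_{\phi(y)=c}\mathbb P_y[H_{c'}<m],\ \sup_{\phi(y)=c'}\mathbb P_y[H_c<m]\Big\},$$
$$q(m)=\sup_{x,c}\ \mathbb E_x\,\chi_{2m}\big(c,\phi(X_m)\big).$$

Thus $q(m)\le1$. It is small when the feature reached after $m$ steps is unlikely to be joined to any fixed feature by a run of $2m$ steps.

## 4 Main results

Throughout, $m_k=2^k$ and $\Gamma_k=\gamma^{m_0+\dots+m_{k-1}}=\gamma^{2^k-1}$. We set $q_0=1$ and $q_k=q(m_{k-1})$ for $k\ge1$.

### 4.1 Bellman equations over spliced paths

Given times $V_0,\dots,V_{K-1}$, join the segments $[V_k,V_k+m_k)$ end to end. Let $Z_0=s$, and let $Z_{k+1}=X_{V_k+m_k}$ be the state at which segment $k$ ends.

**Theorem 4.1 (Spliced Bellman equation).** On every path,
$$\sum_{k<K}\Gamma_kG_{m_k}(V_k)-v(s)=\sum_{k<K}\Gamma_kM_{m_k}(V_k)+\sum_{k<K}\Gamma_k\big(v(X_{V_k})-v(Z_k)\big)-\Gamma_Kv(Z_K).\tag{2}$$

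If $\phi(X_{V_k})=\phi(Z_k)$ at every splice, the second sum on the right is at most $K\varepsilon$ in absolute value.

### 4.2 Spliced loop estimator

Divide the path into $K$ consecutive blocks of lengths $3L_k$, where $L_k\ge m_k$. Block $k$ starts at time $b_k$, with $b_0=0$. For $u\in[b_k,b_k+L_k)$, let
$$W_k(u,c)=\min\big\{\inf\{t\ge u:\phi(X_t)=c\},\ b_k+2L_k\big\}.$$
This is the next appearance of $c$, cut off so that the following segment stays inside the block.

> **Algorithm 1 (Spliced loop estimator)**
>
> 1. Set $\hat v_K(c)=0$ for every feature $c$.
> 2. For $k=K-1,\dots,0$ and every $c$, set
> $$\hat v_k(c)=\frac1{L_k}\sum_{u=b_k}^{b_k+L_k-1}\Big[G_{m_k}(W)+\gamma^{m_k}\,\hat v_{k+1}\big(\phi(X_{W+m_k})\big)\Big],\qquad W=W_k(u,c).$$
> 3. Return $\hat v(s)=\hat v_0(\phi(s))$.

Apart from boundary effects, each appearance of a feature is weighted by the length of the loop that it closes. This weight is known before the following segment is observed, and the weights sum to one exactly. No random denominator has to be inverted.

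The estimator is an average over spliced paths. Let $U_k$ be uniform on $[b_k,b_k+L_k)$, independently of each other and of the data, and put $V_k=W_k(U_k,\phi(Z_k))$. Unrolling the recursion gives
$$\hat v(s)=\mathbb E_U\sum_{k<K}\Gamma_kG_{m_k}(V_k).\tag{3}$$

### 4.3 Rates of convergence

We use the tail bound that Dai and Walter take from Lee, Ozdaglar and Shah (2013), applied to features.

**Lemma 4.2 (Tails of hitting times).** For all $x,c$ and integers $t\ge1$, $\ \mathbb P_x[H_c\ge t]\le e^{1-t/(e\tau)}$.

In particular, the cutoff acts at stage $k$ with probability at most $\eta_k=e^{1-L_k/(e\tau)}$.

Now draw two spliced paths $(V_k)$ and $(V_k')$ through the same data, using independent copies $U$ and $U'$. Let
$$O_k=\mathbb P\big[\,|V_k-V_k'|<m_k\big],\qquad O_{-1}=0,$$
be the probability that their $k$-th segments overlap.

**Lemma 4.3 (Overlap recursion).** For $0\le k<K$,
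$$O_k\le\frac{18(\tau+m_k)}{L_k}\,(q_k+O_{k-1})+2\eta_k .$$

The noises of the two paths are correlated only where their segments overlap. This leads to the main bound.

**Theorem 4.4 (Convergence rate).** Suppose $L_k\ge72(\tau+m_k)$ for all $k<K$. For every state $s$ and every initial distribution, the root mean squared error of $\hat v(s)$ is at most
$$\mathcal E=K\varepsilon+6\left(\sum_{k<K}\Gamma_k^2\,\sigma^2(m_k)\,q_k\,\frac{\tau+m_k}{L_k}\right)^{1/2}+\mathcal E_0,$$
where
$$\mathcal E_0=\Gamma_K\|v\|_\infty+2\sum_{k<K}\big(\|v\|_\infty+\sigma(m_k)\big)\sqrt{\eta_k}.$$

**Remark 4.1.** For a path of $T$ steps, one can take equal blocks and $K=\lceil\log_2(1+\frac{\log T}{1-\gamma})\rceil$. This choice uses nothing about the MRP. The remainder $\mathcal E_0$ is then negligible once $T$ exceeds $\tau+1/(1-\gamma)$ by logarithmic factors. Bounding each $q_k$ by one gives a rate of the familiar form $\sqrt{\tau/T}$. The improvement is that noise at time scale $m_k$ is charged $q_k\tau$ in place of $\tau$.

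**Corollary 4.5 (Convergence over all states).** Run Algorithm 1 on $J\ge8\log(N/\delta)$ consecutive pieces of the path, with $J$ odd, and take the median for each feature. With probability at least $1-\delta$, the error is at most $2\mathcal E+\varepsilon$ at every state.

## 5 Minimax rates for diffusions

Let $X$ be a time-homogeneous Markov process with continuous paths on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $t\le T$ we observe $X_t$ and the cumulative reward
$$Y_t=\int_0^tr(X_u)\,du+B_t,$$
where $r$ is bounded and measurable and $B$ is an independent Brownian motion. The value function is $v(x)=\mathbb E_x\int_0^\infty e^{-t}r(X_t)\,dt$.

For $\alpha>0$, put $\beta=\min(\alpha,1)$. The norm $\|v\|_{C^\alpha}$ bounds the derivatives up to order $j=\lceil\alpha\rceil-1$ and the $(\alpha-j)$-Hölder constants of those of order $j$. Thus $\alpha=1$ means Lipschitz.

**Definition 5.1.** The class $\mathcal D(d,\alpha,A)$ consists of the processes satisfying the following for all $x,y$ and $0<t\le1$.

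- **(D1)** There is a transition density with
$$A^{-1}t^{-d/2}e^{-A|x-y|^2/t}\le p_t(x,y)\le A\,t^{-d/2}e^{-|x-y|^2/(At)}.$$
- **(D2)** $\|v\|_{C^\alpha}\le A$.
- **(D3)** $\mathbb E_x\big(\int_0^te^{-u}r(X_u)\,du\big)^2\le At^\beta$.

Condition (D3) holds whenever $r^2\le A$. By Aronson (1968), (D1) holds for every generator $\operatorname{div}(a\nabla)+\mu\cdot\nabla$ with bounded measurable coefficients and uniformly elliptic $a$. The constant depends only on $d$ and these bounds. For uniformly elliptic Itô diffusions with Hölder coefficients and bounded rewards, classical density and gradient estimates give all three conditions with $\alpha=1$.

Fix $s\in\mathbb T^d$. Let $\mathcal R(T)$ be the minimax root mean squared error for $v(s)$ over $\mathcal D(d,\alpha,A)$ and all initial distributions. From here on, $C$ and the constants in asymptotic notation depend only on $d,\alpha,A$, and $\widetilde O$ hides powers of $\log T$.

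**Theorem 5.1 (Minimax rates).** Let $d\ge1$, $\alpha>0$ and $A\ge A_0(d,\alpha)$. As $T\to\infty$:

1. If $d<2+2\beta$, then $\mathcal R(T)=\Theta(T^{-1/2})$.
2. If $d=2+2\beta$, then $\mathcal R(T)=\Omega\big(\sqrt{\log T/T}\big)$ and $\mathcal R(T)=\widetilde O(T^{-1/2})$.
3. If $d>2+2\beta$, then $\mathcal R(T)=\Omega(T^{-\nu})$ and $\mathcal R(T)=\widetilde O(T^{-\nu})$, where
$$\nu=\frac{\alpha}{2\alpha+d-2-2\beta}.$$

For Lipschitz values, the comparison with the bound from the introduction is as follows.

| Dimension | Averaging returns near $s$ | Spliced loops (minimax) |
|---|---|---|
| $3$ | $T^{-1/3}$ | $T^{-1/2}$ |
| $4$ | $T^{-1/4}$ | $T^{-1/2}$, up to logarithms |
| $d\ge5$ | $T^{-1/d}$ | $T^{-1/(d-2)}$, up to logarithms |

For $d\ge3$, a Brownian path of duration $T$ typically comes no closer to $s$ than about $T^{-1/(d-2)}$. So for $\alpha\le1$, up to logarithms, the error is the parametric rate plus the error of reading off the *exact* value at the closest point visited.

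To apply Theorem 4.4, let $h=1/n$ with $n\ge2$ a power of two. Take as features the grid cubes of side $h$, and sample the process every $h^2$ time units. With
$$\gamma=e^{-h^2},\qquad R_i=\int_0^{h^2}e^{-u}\,dY_{ih^2+u},$$
this is an MRP whose value function is exactly $v$. For $t\le1$, define $\kappa(t)=1$ if $d=1$, $\kappa(t)=\log(e/t)$ if $d=2$, and $\kappa(t)=t^{1-d/2}$ if $d\ge3$.

**Lemma 5.2 (Grid features).** For $m\ge1$, write $t=mh^2$ and $\bar t=\min(t,1)$. Then
$$\sigma^2(m)\le C\,\bar t^{\,\beta},\qquad h^2\tau\le C\kappa(h^2),\qquad h^2\tau\,q(m)\le C\big(\kappa(\bar t)+t\big).$$

The last bound does not depend on $h$. Finer cubes take longer to hit, but crossings become correspondingly rarer. For $d\ge3$, time scale $t\le1$ therefore contributes about $t^{\beta+1-d/2}/T$ to the variance. These terms are summable over dyadic $t$ exactly when $d<2+2\beta$.

## 6 Discussions

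Recurrence of the target state is not needed for the parametric rate. For Lipschitz values, that rate holds precisely when $d\le3$. These are the dimensions in which Brownian paths intersect (Dvoretzky, Erdős and Kakutani 1950), whereas they hit points only when $d=1$.

Several questions remain. The logarithmic factors in parts 2 and 3 of Theorem 5.1 are not determined, and the grid is chosen with knowledge of $\alpha$. Theorem 4.4 uses the largest hitting time over all features, while the bound of Dai and Walter involves only the target. It is also open whether the factor $K$ in the approximation error can be made constant without increasing the variance.

## A Detailed proofs

### A.1 Proof of Theorem 4.1

By (1) and $\Gamma_{k+1}=\Gamma_k\gamma^{m_k}$,
$$\Gamma_kG_{m_k}(V_k)=\Gamma_kM_{m_k}(V_k)+\Gamma_k\big(v(X_{V_k})-v(Z_k)\big)+\big(\Gamma_kv(Z_k)-\Gamma_{k+1}v(Z_{k+1})\big).$$
Sum over $k$. The last terms telescope to $v(s)-\Gamma_Kv(Z_K)$. ∎

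### A.2 Proof of Lemma 4.2

Let $\ell=\lfloor e\tau\rfloor$. Markov's inequality gives $\mathbb P_x[H_c^+>\ell]\le\tau/(\ell+1)\le1/e$ for every $x$. By the Markov property, $\mathbb P_x[H_c^+>i\ell]\le e^{-i}$. Take $i=\lfloor(t-1)/\ell\rfloor\ge t/\ell-1$ and use $H_c\le H_c^+$. ∎

### A.3 Proof of Lemma 4.3

For fixed $U,U'$, the times $V_k,V_k'$ are stopping times, and $Z_k,Z_k'$ are $\mathcal F_{b_k}$-measurable. We regard the path as continuing forever.

**Step 1: overlap given the two features.** Condition on $\mathcal F_{b_k}$ and on $U_j,U_j'$ for $j<k$. This fixes $c=\phi(Z_k)$ and $c'=\phi(Z_k')$. Write $m=m_k$. Let $\tilde V$ be the first appearance of $c$ at or after $U_k$, without the cutoff. Define $\tilde V'$ in the same way from $c'$ and $U_k'$.

For $t\ge b_k$, let $a(t)$ be the largest $j\le t-b_k$ such that $c'$ does not appear in $[t-j,t)$. If $\tilde V\le\tilde V'<\tilde V+m$, then:

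- $c'$ appears in $[\tilde V,\tilde V+m)$;
- $U_k'\in[\tilde V-a(\tilde V),\tilde V+m)$.

The variable $U_k'$ is uniform and independent of the path and of $U_k$. Integrate it out, and apply the strong Markov property at $\tilde V$, where the feature is $c$. This gives
$$\mathbb P[\tilde V\le\tilde V'<\tilde V+m]\le\chi_m(c,c')\,\frac{\mathbb E\,a(\tilde V)+m}{L_k}.$$

We have $a(\tilde V)\le a(U_k)+(\tilde V-U_k)$ and $\mathbb E[\tilde V-U_k]\le\tau$. For fixed $u$ and $j\le u-b_k$, Lemma 4.2 applied at time $u-j$ gives $\mathbb P[a(u)\ge j]\le e^{1-j/(e\tau)}$. Summing over $j\ge1$ gives $\mathbb E\,a(u)\le e^2\tau$. Hence $\mathbb E\,a(\tilde V)\le9\tau$.

The same bound holds with the two paths exchanged, and each cutoff acts with probability at most $\eta_k$. Removing the conditioning,
$$O_k\le\frac{18(\tau+m_k)}{L_k}\ \mathbb E\,\chi_{m_k}\big(\phi(Z_k),\phi(Z_k')\big)+2\eta_k.\tag{4}$$

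**Step 2: the law of the two features.** For $k=0$, the expectation in (4) is at most $1=q_0$. Let $k\ge1$ and fix $U,U'$.

The event $\{V_{k-1}'\ge V_{k-1}+m_{k-1}\}$ is determined by time $V_{k-1}'$. On this event, so is $Z_k$. The state $Z_k'$ is the end of a run of $m_{k-1}$ steps from $X_{V_{k-1}'}$. By the strong Markov property and Definition 3.3, the conditional expectation of $\chi_{m_k}(\phi(Z_k),\phi(Z_k'))$ on this event is at most $q(m_{k-1})=q_k$.

Since $\chi_{m_k}$ is symmetric, the same holds on the disjoint event with the paths exchanged. The remaining event has probability $O_{k-1}$, and there we use $\chi_{m_k}\le1$. The expectation in (4) is therefore at most $q_k+O_{k-1}$. ∎

### A.4 Proof of Theorem 4.4

By (3), the error $\hat v(s)-v(s)$ is the average over $U$ of the right side of (2). We bound its three terms in $L^2$.

The last term is at most $\Gamma_K\|v\|_\infty$. In the second term, each difference is at most $\varepsilon$ unless the cutoff acts. By the inequalities of Jensen and Minkowski, that term has norm at most $K\varepsilon+2\|v\|_\infty\sum_k\sqrt{\eta_k}$.

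The first term is $\mathcal N=\mathbb E_U\sum_t\omega_t\delta_t$, where
$$\omega_t=\sum_{k<K}\Gamma_k\gamma^{t-V_k}\mathbf 1[V_k\le t<V_k+m_k].$$
For fixed $U$, the weight $\omega_t$ is bounded and $\mathcal F_t$-measurable. Let $\omega_t'$ be the weights of the second spliced path. By orthogonality of martingale differences,
$$\mathbb E\,\mathcal N^2=\mathbb E\Big[\sum_t\omega_t\delta_t\sum_t\omega_t'\delta_t\Big]=\mathbb E\sum_t\omega_t\omega_t'\delta_t^2 .$$

Segments from different stages lie in different blocks. With $V^*=\max(V_k,V_k')$, block $k$ contributes at most
$$\Gamma_k^2\ \mathbf 1\big[|V_k-V_k'|<m_k\big]\sum_{j<m_k}\gamma^{2j}\delta_{V^*+j}^2 .$$
The indicator is determined by time $V^*$. The strong Markov property gives
$$\mathbb E\,\mathcal N^2\le\sum_kw_kO_k,\qquad w_k=\Gamma_k^2\sigma^2(m_k).$$

Let $\rho_k=18(\tau+m_k)/L_k\le1/4$. Since $\sigma^2(2m)\le2\sigma^2(m)$, we have $w_k\le2w_{k-1}$. Lemma 4.3 now gives
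$$\sum_kw_kO_k\le\sum_kw_k(\rho_kq_k+2\eta_k)+\frac12\sum_kw_kO_k .$$
Thus $\mathbb E\,\mathcal N^2\le2\sum_kw_k\rho_kq_k+4\sum_kw_k\eta_k$. Take square roots and add the three bounds. ∎

### A.5 Proof of Corollary 4.5

Choose one state for each feature. Theorem 4.4 holds for every start. So, given the earlier pieces, each run errs by more than $2\mathcal E$ at a chosen state with probability at most $1/4$. By the Azuma–Hoeffding inequality, the median does so with probability at most $e^{-J/8}$. Take a union bound over features. Passing to any other state with the same feature adds at most $\varepsilon$. ∎

### A.6 Proof of Lemma 5.2

**Variance.** For $t\le1$, (1) gives
$$M_m(0)=\int_0^te^{-u}\,dY_u+e^{-t}v(X_t)-v(X_0).$$
By (D1), $\mathbb E_x|X_t-x|^{2\beta}\le Ct^\beta$. Together with (D2) and (D3), this gives $\sigma^2(m)\le Ct^\beta$. For $t>1$, we have $\sigma^2(m)\le\sigma^2(n^2)\sum_{j\ge0}e^{-2j}\le C$.

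**Transition probabilities.** Let $P_i(y,c)$ be the probability of being in cube $c$ after $i$ steps from $y$. Let $D(c,c')$ be the distance between two cubes divided by $h$. By (D1) and the Chapman–Kolmogorov equation, $p_t\le A$ for $t\ge1$. Hence for $y\in c$,
$$P_i(y,c')\le Q_i(c,c'):=\begin{cases}\mathbf 1[c=c'],&i=0,\\ A\,i^{-d/2}e^{-D(c,c')^2/(Ai)},&1\le i\le n^2,\\ Ah^d,&i>n^2.\end{cases}$$
Each $Q_i$ is symmetric and satisfies $\sum_{c'}Q_i(c,c')\le C$.

Put $g(m)=\sum_{i=1}^mi^{-d/2}$. Both sides of (D1) together show that, for $y\in c$ and $1\le m\le n^2$,
$$C^{-1}g(m)\le\sum_{i=0}^mP_i(y,c)\le Cg(m).\tag{5}$$

**Hitting time.** By (D1), the expected number of visits to $c$ during steps $n^2/2,\dots,n^2$ is at least $C^{-1}h^{d-2}$, from any start. Given that there is a visit, the expected number is at most $Cg(n^2)$, by (5). A visit therefore occurs with probability at least $C^{-1}h^{d-2}/g(n^2)$. Repeating the attempt every $n^2$ steps gives
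$$h^2\tau\le Ch^{2-d}g(n^2)\le C\kappa(h^2).\tag{6}$$

**Crossings.** Let $\bar m=\min(m,n^2)$. If a cube is hit before step $2m$, then by (5) the expected number of visits to it before step $3m$ is at least $C^{-1}g(\bar m)$. Therefore
$$\chi_{2m}(c,c')\le\frac C{g(\bar m)}\sum_{i<3m}Q_i(c,c'),\qquad\sum_{c'}\chi_{2m}(c,c')\le\frac{Cm}{g(\bar m)}.$$
Since $P_m(x,c')\le A\bar m^{-d/2}$, it follows that $q(m)\le Cm\,\bar m^{-d/2}/g(\bar m)$. Combining this with (6),
$$h^2\tau\,q(m)\le C\,t\,\bar t^{\,-d/2}\,\frac{g(n^2)}{g(\bar m)}.$$
For $t>1$ the right side is $Ct$. For $t\le1$, the last ratio is at most $Ct^{-1/2}$, $\log(e/t)$ or $C$ when $d=1$, $d=2$ or $d\ge3$ respectively. In each case the right side is at most $C\kappa(t)$. ∎

### A.7 Proof of the upper bounds in Theorem 5.1

**A bound for one grid.** Let $T$ be large, and suppose that
$$2\le n\le T^{1/\beta},\qquad\kappa(h^2)\log^4T\le T.\tag{7}$$
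Let $k_0=\log_2n^2$, and choose
$$K=k_0+\lceil\log_2\log T\rceil,\qquad L_k=\Big\lfloor\frac{T}{7h^2(1+|k-k_0|)^2}\Big\rfloor .$$
The blocks fit in time $T$, because $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<7/3$.

We have $K\le C\log T$ and $\Gamma_K\le e/T$. For $k<K$, we also have $h^2m_k\le\log T$ and $h^2L_k\ge T/(C\log^2T)$. By (6) and (7), $L_k/\tau\ge C^{-1}\log^2T$. So Theorem 4.4 applies, with $\mathcal E_0=O(1/T)$.

Put $t_k=m_kh^2=2^{k-k_0}$ and $\bar t_k=\min(t_k,1)$. By Lemma 5.2 and $\kappa(t/2)\le C\kappa(t)$, the $k$-th variance term is at most
$$\frac CT\,(1+|k-k_0|)^2\,e^{-2t_k}\,\bar t_k^{\,\beta}\big(\kappa(\bar t_k)+t_k\big).$$
The terms with $k>k_0$ sum to $O(1/T)$. Hence
$$\mathcal E\le C\varepsilon\log T+C\sqrt{\Psi/T},\qquad\Psi=\sum_{i=0}^{k_0}(1+i)^2\,2^{-i\beta}\kappa(2^{-i}).\tag{8}$$
If $d<2+2\beta$, then $\Psi\le C$. Otherwise $d\ge3$ and $\Psi\le Ch^{2+2\beta-d}\log^3T$. By (D2), $\varepsilon\le Ch^\beta$. Below, $h$ is always rounded up to a power of $1/2$.

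**Case $d<2+2\beta$.** Take $h^\beta=T^{-1/2}/\log T$. Condition (7) is immediate for $d\le2$. For $d=3$ it holds because $\beta>1/2$ and $\kappa(h^2)=1/h$. Then (8) gives $\mathcal E=O(T^{-1/2})$.

**Case $d\ge2+2\beta$ and $\alpha\le1$.** Take $h^{d-2}=T^{-1}\log^4T$. Then (7) holds and $\Psi/T\le Ch^{2\alpha}$. So $\mathcal E\le Ch^\alpha\log T=\widetilde O(T^{-\alpha/(d-2)})$.

**Case $d\ge4$ and $\alpha>1$.** We reduce $\varepsilon$ by potential-based shaping (Ng, Harada and Russell 1999). Let $\tilde v$ be a fixed function with $\|\tilde v\|_\infty\le C$. To each reward of the sampled process add $\gamma\tilde v(x')-\tilde v(x)$, where $x$ and $x'$ are the current and next states. The new MRP has value function $v-\tilde v$ and the same residuals $\delta_i$. So $\sigma$, $\tau$ and $q$ are unchanged, and (8) holds with $\varepsilon$ computed from $v-\tilde v$.

Let $\ell=T^{-1/(2\alpha+d-4)}$ and $h=\ell/\log^2T$. Let $S_\ell$ be convolution at scale $\ell$ with a smooth, compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil\alpha\rceil$ vanish. Write $S_\ell f-v=S_\ell(f-v)+(S_\ell v-v)$ and apply Taylor's theorem to the second term. For every bounded measurable $f$, this gives
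$$\operatorname{Lip}(S_\ell f-v)\le C\big(\|f-v\|_\infty+\ell^\alpha\big)/\ell .\tag{9}$$

Start from $f_0=0$ and perform $\lceil\log_2T\rceil$ rounds on consecutive parts of the path. Round $j$ has three steps:

1. Set $\tilde v=S_\ell f_j$.
2. Estimate $v-\tilde v$ by Corollary 4.5 with $\delta=T^{-3}$.
3. Add $\tilde v$ and clip to $[-A,A]$ to obtain $f_{j+1}$.

There are $O(\log^2T)$ runs in all, so each has duration $T'\ge T/(C\log^2T)$. Condition (7) holds for $T'$, because $\alpha>1$ implies $(d-2)/(2\alpha+d-4)<1$. Moreover $\Psi/T'=\widetilde O(\ell^{4-d}/T)=\widetilde O(\ell^{2\alpha})$.

Let $e_j=\|f_j-v\|_\infty$. Given the earlier rounds, $\tilde v$ is fixed, and (9) gives $\varepsilon\le C(e_j+\ell^\alpha)/\log^2T$. By (8) and Corollary 4.5, with conditional probability at least $1-T^{-3}$,
$$e_{j+1}\le\frac{C(e_j+\ell^\alpha)}{\log T}+\widetilde O(\ell^\alpha)\le\frac{e_j}2+\widetilde O(\ell^\alpha).$$
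The final error is thus at most $A/T+\widetilde O(\ell^\alpha)$ with probability at least $1-T^{-2}$, and it never exceeds $2A$. Its root mean square is $\widetilde O(\ell^\alpha)=\widetilde O(T^{-\alpha/(2\alpha+d-4)})$. ∎

## B Hard instances

This appendix proves the lower bounds in Theorem 5.1. Take $s=0$, and let $X_0$ be uniform on the torus. Constants here depend only on $d$ and $\alpha$, and they determine $A_0$.

### B.1 Construction and testing

Given a smooth $v$ and a smooth drift $\mu$ with $|\mu|\le1$, let $X$ be Brownian motion with drift $\mu$, and set
$$r=v-\tfrac12\Delta v-\mu\cdot\nabla v .$$
Aronson's bounds give (D1). By Itô's formula, $\int_0^te^{-u}r(X_u)\,du$ equals $v(X_0)-e^{-t}v(X_t)$ plus a martingale with quadratic variation at most $\int_0^t|\nabla v(X_u)|^2du$. So $v$ is the value function. Conditions (D2) and (D3) follow from
$$\|v\|_{C^\alpha}\le C,\qquad\sup_x\mathbb E_x\int_0^t|\nabla v(X_u)|^2du\le Ct^\beta\quad(t\le1).\tag{10}$$
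When $\alpha\ge1$, the second condition follows from the first.

We compare a process $(v_0,0)$ with a process $(v_1,\mu)$. Under the first, $X_t$ is uniform at all times. Girsanov's theorem then gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)=\frac T2\Big(\|\mu\|_2^2+\|r_1-r_0\|_2^2\Big).\tag{11}$$
If this is bounded, or if the total variation distance is at most $1/2$, the two-point method gives $\mathcal R(T)=\Omega(|v_1(0)-v_0(0)|)$ (Tsybakov 2009, Theorem 2.2).

Taking $v_0=0$, $v_1\equiv T^{-1/2}$ and $\mu=0$ proves the lower bound in part 1.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one for $|x|\le1/2$ and vanishes for $|x|\ge1$.

### B.2 Above the critical dimension

Let $v_0=0$, $\mu=0$ and $v_1(x)=h^\alpha\psi(x/h)$. Then $\|v_1\|_{C^\alpha}\le C$ and $v_1(0)=h^\alpha$. The reward $r_1$ is supported in the ball of radius $h$ and is bounded by $Ch^{\alpha-2}$.

If $\alpha\ge1$, then (11) is at most $CTh^{2\alpha+d-4}$. Taking $h=T^{-1/(2\alpha+d-4)}$ proves part 3.

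If $\alpha<1$, then $d\ge3$, and (10) holds because
$$\mathbb E_x\int_0^t|\nabla v_1(X_u)|^2du\le Ch^{2\alpha-2}\int_0^t\min(1,h^du^{-d/2})\,du\le Ch^{2\alpha-2}\min(t,h^2)\le Ct^\alpha .$$
The two sets of observations can be coupled to agree unless $X$ enters the ball of radius $h$. After entering, $X$ stays in the ball of radius $2h$ for time $h^2$ with probability bounded below. The expected time spent in that larger ball during $[0,T+h^2]$ is at most $CTh^d$. The probability of entering is therefore at most $CTh^{d-2}$. This is at most $1/2$ when $h$ is a small constant times $T^{-1/(d-2)}$, which proves part 3.

### B.3 At the critical dimension

The critical cases are $d=4$ with $\alpha\ge1$, and $d=3$ with $\alpha=1/2$. Let
$$J=\Big\lfloor\frac{\log_2T}{4\alpha+4}\Big\rfloor,\qquad a=(TJ)^{-1/2},\qquad f(x)=a\sum_{j=3}^J\psi(2^jx).$$
Then $f(0)=a(J-2)=\Theta(\sqrt{\log T/T})$ and $\|f\|_2\le Ca$. Also $a2^{J(\alpha+1)}\to0$, so $\|f\|_{C^\alpha}\le C$. The derivatives of $f$ are supported in the shell $\Omega=\{2^{-J-1}\le|x|\le1/8\}$, where
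$$|\nabla f|\le Ca/|x|,\qquad|\Delta f|\le Ca/|x|^2.$$

For $d=4$, take $v_0=0$, $v_1=f$ and $\mu=0$. Then $\|r_1\|_2^2\le Ca^2J$, so (11) is bounded.

For $d=3$ and $\alpha=1/2$, take
$$v_0(x)=|x|^{1/2}\big(\psi(4x)-\psi(2^{J+1}x)\big),\qquad v_1=v_0+f .$$
Both functions have bounded $C^{1/2}$ norm and satisfy $|\nabla v_i|^2\le C/|x|$. On $\Omega$ we have $|\nabla v_0|=\frac12|x|^{-1/2}$, so $|\nabla v_1|\ge\frac14|x|^{-1/2}$ for large $T$. Define
$$\mu=-\frac{\Delta f}{2}\,\frac{\nabla v_1}{|\nabla v_1|^2}\ \text{ on }\Omega,\qquad\mu=0\ \text{ elsewhere}.$$
Then $|\mu|\le Ca|x|^{-3/2}\le1$ on $\Omega$, and $\|\mu\|_2^2\le Ca^2J$. Under either process, (D1) gives $\mathbb E_x|X_u|^{-1}\le Cu^{-1/2}$, which verifies (10). The choice of $\mu$ makes $r_1-r_0=f$, so (11) is again bounded.

In both cases $v_1(0)-v_0(0)=f(0)=\Theta(\sqrt{\log T/T})$, which proves part 2. ∎
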